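\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbf{E}}

\title{A Short Proof of the Regret Bound for\\ Sequential Choice Bandits with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \emph{sequential choice bandits with feedback}, in which a platform serves $N$ users who have hidden thresholds and a patience budget $B$. Rangi, Franceschetti and Tran-Thanh state that their algorithm UCB-PVI has $\delta$-regret $\tilde O(N^{2/3})$. We give a short proof, made of one estimation bound and one telescoping sum. For hard feedback, it proves their theorem in full. For soft feedback, it improves the stated bound $O(N^{2/3}B^{2/3}\log^{2/3}N)$ to $O(N^{2/3}B^{1/6}\log^{1/2}N)$, but it uses different estimates of the feedback probabilities and needs two added conditions. Negative feedback must be at least as likely as positive feedback, and the requirement $B=\Omega(\log N)$ needs a larger constant. We show that if either condition is dropped, then no algorithm achieves the stated bound. Finally, we show that the accompanying $\Omega(N^{2/3})$ lower bound is false as stated.
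\end{abstract}

\section{Introduction}
A service that sends notifications earns more by sending more, until the recipient becomes annoyed. Each recipient has her own limit, and she leaves if it is exceeded too often. The service must therefore search for each user's limit with care, and it can use earlier users to learn where limits tend to lie. \citet{rft}, abbreviated RFT below, modeled this as a bandit problem. Their main theorem bounds the regret of an algorithm called UCB-PVI (RFT Theorem~4 for soft feedback, and its counterpart Theorem~10 for hard feedback). This paper gives a simpler proof, and corrects the statement where it fails.

\subsection{Sequential Choice Bandits with Feedback}
There are $N\ge2$ users with independent thresholds $\theta_n\in(0,1)$, drawn from an unknown distribution function $F$. In rounds $t=0,1,\dots$ the platform offers user $n$ an action $y_n(t)\in[0,1]$. An action $y\le\theta_n$ earns $r(y)$, where $r:[0,1]\to[0,1]$ is known and non-decreasing. An action $y>\theta_n$ is a \emph{crossing} and earns nothing. Each user tolerates $B$ crossings, for a known integer $B$, and leaves at the next one.

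\subsection{Feedback models}
Under \emph{soft feedback}, an action $y\le\theta_n$ draws a positive signal with probability $p_1$, and a crossing draws a negative signal with probability $p_2$. Otherwise the round is \emph{silent}. The coins are independent, and $p_1,p_2\in(0,1)$ are unknown. \emph{Hard feedback} is the case $p_1=p_2=1$. The platform sees signals and departures, but not rewards.

\subsection{Objective function}
Let $X_n(t)$ be the reward from user $n$ in round $t$, which is zero once she has left. The platform maximizes $\E\sum_n\sum_t\gamma^tX_n(t)$, where $\gamma\in[0,1)$. We write $H=1/(1-\gamma)$, so that no user is worth more than $H$.

\subsection{Contributions}
Theorem~\ref{thm:main} is the regret bound. Its whole proof is in Appendix~\ref{app:main}, and the only outside results it uses are the Hoeffding and Dvoretzky--Kiefer--Wolfowitz (DKW) inequalities. For hard feedback it has the algorithm, tuning and budget condition of RFT.

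For soft feedback we do not prove the statement as printed, because it is false. We assume $p_1\le p_2$ and $B\ge A\log N$, where $A$ depends on $\gamma$ and $p_1$. RFT also assume a budget of logarithmic size, but with a smaller constant. Theorem~\ref{thm:false} shows that neither of our conditions can be dropped. Theorem~\ref{thm:rules} recovers the rate for all $p_1,p_2$ against a different benchmark, and Theorem~\ref{thm:sqrt} disproves the separate lower bound of RFT. These three results play no part in the main proof.

\section{Related Work}
The work in \citet{rft} contains the only earlier proof that we know of. It rests on eight auxiliary theorems, which bound the exploration regret through Wald's identity, count the surviving users, validate confidence bounds, and compare the true and estimated budgets as two random walks. Our proof needs none of these steps. We keep from that work the algorithm, the use of DKW to estimate a ratio of increments of $F$, and the idea of comparing both the benchmark and the algorithm with the estimated value function.

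The work in \citet{sj} introduced the threshold model with $B=0$, and showed that a constant action is then optimal. For users with geometric patience, it showed that an optimal policy stops searching on short intervals. We reprove versions of both facts in our counterexamples. Unlike our setting, the abandonment models of \citet{cs} and \citet{bp} involve no search for a threshold.

The telescoping argument is the standard one for greedy policies with a small Bellman residual \citep{wb,sy}, and is closely related to the simulation lemma \citep{ks}. In contrast with those settings, a user giving soft feedback does not follow the Markov decision process (MDP) in which the platform plans. We bridge the two using the classical fact that a monotone likelihood ratio shifts a posterior upward \citep{milgrom}. Finally, Theorem~\ref{thm:sqrt} borrows the idea of playing the lowest surviving candidate from \citet{cgm}.

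\section{Optimal Personalized Strategy}
We recall the MDP of RFT. A state $s=(\ell,u,b)$ consists of an uncertainty interval $[\ell,u]$ for the threshold and a residual budget $b$. The initial state is $s_0=(0,1,B)$. An action $y\in[\ell,u]$ succeeds with probability
\[
q(s,y)=\frac{F(u)-F(y)}{F(u)-F(\ell)},\qquad q(s,\ell)=1.
\]
All value functions take values in $[0,H]$ and vanish when $b<0$. For such a function $V$ and $b\ge0$, the values of a success, of a crossing and of the action are
\begin{equation}\label{eq:backup}
\begin{aligned}
S_V(s,y)&=r(y)+\gamma p_1V(y,u,b)+\gamma(1-p_1)V(\ell,u,b),\\
C_V(s,y)&=\gamma p_2V(\ell,y,b-1)+\gamma(1-p_2)V(\ell,u,b-1),\\
Q_V(s,y)&=q(s,y)S_V(s,y)+(1-q(s,y))C_V(s,y).
\end{aligned}
\end{equation}
The optimal value solves $V^*(s)=\max_yQ_{V^*}(s,y)$, with maximizer $y^*(s)$. Each Bellman equation in this paper is a $\gamma$-contraction, and so has a unique solution. As in RFT, actions are understood to be selected measurably.

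Under hard feedback the MDP describes a user exactly. Under soft feedback it does not, since after a silent round it acts as if the threshold were drawn afresh from $[\ell,u]$.

\section{The $\delta$-regret}
We assume that $L_c(y-x)\le F(y)-F(x)\le L_h(y-x)$ for $0\le x\le y\le1$, with known $L_c,L_h>0$. RFT also assume that $r$ is $L_r$-Lipschitz, which the main proof does not need.

Fix $\delta\in(0,1)$. A state is \emph{narrow} if $u-\ell\le\delta$. In a narrow state the only \emph{permitted} action is $\ell$, and in any other state all of $[\ell,u]$ is permitted.

\begin{definition}
The $\delta$-policy $y_\delta$ plays $\ell$ in narrow states and $y^*$ elsewhere. Its value solves $V^*_\delta(s)=Q_{V^*_\delta}(s,y_\delta(s))$.
\end{definition}

\begin{definition}
The $\delta$-regret of an algorithm is $R_\delta(N)=NV^*_\delta(s_0)-\E\sum_{n=1}^N\sum_{t\ge0}\gamma^tX_n(t)$.
\end{definition}

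Thus the benchmark is the value of the $\delta$-policy in the MDP, as it is in the proofs of RFT.

\section{Upper Confidence Bound based Personalized Value Iteration}
UCB-PVI explores on $m\le N$ users and exploits on the rest. Its other parameters are a resolution $\beta>0$, an integer $\phi\ge2$ and $\epsilon\in(0,1)$. Let $\eta_k=\sqrt{18\log(16/\epsilon)/k}$.

\medskip\noindent\textit{Policy for the exploration set}\\
Each user starts with $[\ell,u]=[0,1]$. A \emph{pass} divides the interval into $\phi$ equal parts and plays the $\phi+1$ endpoints in increasing order. A positive signal at $y$ sets $\ell=y$. A negative signal sets $u=y$ and ends the pass. Passes are repeated until $u-\ell\le\beta$. The user has then \emph{finished}, and receives $\ell$ forever.

Let $\hat F$ be the empirical distribution function of the final values of $\ell$ among the $K$ users who finish. Set $\hat q(s,\ell)=1$, and for the other permitted actions set
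\begin{equation}\label{eq:qhat}
\hat q(s,y)=\min\left\{1,\ \frac{\hat F(u)-\hat F(y)}{\max\{\hat F(u)-\hat F(\ell),\,L_c(u-\ell)\}}+\frac{2(\eta_K+2\beta L_h)}{L_c\delta}\right\}.
\end{equation}
This is the upper confidence bound of RFT, kept in $[0,1]$ as their proofs require. The value $\hat q(s,\ell)=1$ is automatic whenever their bound is valid.

Under hard feedback, $\hat p_1=\hat p_2=1$. Under soft feedback we make one change to the algorithm. Before the first pass, each exploration user receives the actions $0$ and $1$, and $\hat p_1,\hat p_2$ are the fractions of users who respond to them. (RFT average over a set of rounds that depends on the signals, so Hoeffding's inequality does not apply to their estimates.)

We call the estimates \emph{$\Delta$-accurate} if $\eta_K$, $|\hat p_1-p_1|$, $|\hat p_2-p_2|$ and $|\hat q(s,y)-q(s,y)|$ are all at most $\Delta$, for every state $s$ and permitted action $y$.

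\begin{theorem}\label{thm:explore}
Let $\alpha\in(0,1)$, $\sigma=\sqrt{\log(8/\alpha)/(2m)}$ and $p=\min\{p_1,p_2\}$. Suppose that
\[
B\ge\log_\phi(1/\beta)+1\quad\text{(hard feedback)},\qquad
B\ge\phi+\frac{\phi^2}{p}\log\frac{4m}{\alpha\beta}\quad\text{(soft feedback)}.
\]
With probability at least $1-\alpha$, all exploration users finish within $(\phi+1)B$ rounds, and the estimates are $\Delta$-accurate for $\Delta=(4\sigma+2\eta_m+8\beta L_h)/(L_c\delta)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:explore}.\end{proof}

In particular, the waiting time of the remaining users is $O(B)$ on this event.

\medskip\noindent\textit{Policy for the exploitation set}\\
Let $\hat Q_V$ be given by \eqref{eq:backup} with $\hat q,\hat p_1,\hat p_2$ in place of $q,p_1,p_2$. The platform solves
\begin{equation}\label{eq:vhat}
\hat V(s)=\sup_{y\text{ permitted}}\hat Q_{\hat V}(s,y).
\end{equation}
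For each user it keeps a state, initially $s_0$, and plays a maximizer in \eqref{eq:vhat}. Since $\hat F$ has jumps, we accept any permitted action within $\eta_K$ of the supremum. A positive signal sets $\ell=y$. A negative signal sets $u=y$ and lowers $b$ by one. After a silent round, RFT toss a coin to decide whether to lower $b$ by one. Our analysis allows any rule for this decision, and any actions once the estimate $b$ is negative.

\begin{theorem}\label{thm:exploit}
Given $\Delta$-accurate estimates, the expected reward from each exploitation user is at least
\[
\begin{cases}
V^*_\delta(s_0)-5\Delta H^2&\text{under hard feedback},\\
V^*_\delta(s_0)-5\Delta H^2-(2B+3)H\gamma^{B+1}&\text{under soft feedback with }p_1\le p_2.
\end{cases}
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:exploit}.\end{proof}

Together these give the main theorem. The orders of $m$ and $\beta$ are those chosen by RFT.

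\begin{theorem}\label{thm:main}
Let $B\ge1$, $\epsilon\ge1/N$, $m=\Theta\big(\lceil\sqrt{\log(16/\epsilon)}\,N^{2/3}B^{-1/3}\rceil\big)$ and $\beta=\Theta(\eta_m)$. Suppose that either
\begin{enumerate}
\item[(i)] feedback is hard and $B\ge\log_\phi(1/\beta)+1$, or
\item[(ii)] feedback is soft, $p_1\le p_2$ and $B\ge A\log N$, for a large enough $A=O(H+\phi^2/p)$.
\end{enumerate}
Then, for a constant $M$ independent of $N$ and $B$, UCB-PVI satisfies
\begin{equation}\label{eq:main}
R_\delta(N)\le MN^{2/3}B^{1/6}\sqrt{\log N}.
\end{equation}
With probability at least $1-1/N$, the same bound holds conditionally on the exploration data. With $m=\Theta(N^{2/3}\log^{1/3}N)$ instead, the bound becomes $MN^{2/3}\log^{1/3}N$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:sum}.\end{proof}

\subsection{Limits of the original statements}
The next theorem explains the two conditions in (ii). It applies even to algorithms that know $F$, $p_1$ and $p_2$.

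\begin{theorem}\label{thm:false}
Let feedback be soft, let $F$ be uniform, and let $r(y)=(1+2y)/3$.
\begin{enumerate}
\item[(a)] For all $p_1>p_2$ there are $\gamma,\delta,c>0$ such that, for all large $B$ and all $N$, every algorithm has $R_\delta(N)\ge cN$.
\item[(b)] For all $A>0$ there are $\gamma$, $\delta$ and $p_1=p_2\le10^{-3}$ such that, for $B=\lceil A\log N\rceil$ and all large $N$, every algorithm has $R_\delta(N)\ge N^{0.9}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:false}.\end{proof}

For large $N$, the hypotheses behind RFT Theorem~4 are met when $p_1+p_2<1$ and $B=\lceil A\log N\rceil$. The constant $A$ that they require does not involve $\gamma$, and stays bounded as $p_1,p_2\to0$. Hence each part contradicts that theorem.

For general $p_1,p_2$ the benchmark must therefore change. An \emph{interval rule} chooses a permitted action as a function of $(\ell,u)$ alone. We can compete with the reward that the best such rule earns from actual users.

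\begin{theorem}\label{thm:rules}
Assume case (ii) of Theorem~\ref{thm:main}, without the condition $p_1\le p_2$. There is an algorithm that satisfies \eqref{eq:main} when $V^*_\delta(s_0)$ is replaced by the supremum of the expected rewards of interval rules.
\end{theorem}
\begin{proof}See Appendix~\ref{app:rules}.\end{proof}

Finally, RFT Theorem~5 asserts a worst-case regret of $\Omega(N^{2/3})$ for every $B$ and every algorithm. Its proof starts from $B=0$ and treats each user as one pull of a bandit arm. A user can reveal more than that.

\begin{theorem}\label{thm:sqrt}
Let feedback be hard, let $B=0$, and let $r$ be $L_r$-Lipschitz. There is an algorithm with $R_\delta(N)=O\big(H(L_r+\sqrt{N\log N})\big)$ for every continuous $F$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:sqrt}.\end{proof}

\subsection{Key Technical Contributions}
Four observations make the proof short. First, an exploration user costs at most $H$, so her reward needs no analysis. Second, with a logarithmic budget every exploration user finishes with high probability, so there are no survivors to count. Third, optimism is never used, and the bonus in \eqref{eq:qhat} is one more small error. Fourth, the hidden budget need not be tracked. In round $t$ at least $B-t$ units remain, so one unit is worth at most $H\gamma^{B-t}$, which discounting reduces to $H\gamma^B$.

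One step has no counterpart in RFT. When $p_1\le p_2$, silence is evidence of a high threshold, so an actual user accepts an action at least as often as the MDP predicts. This lets the same telescoping sum serve both feedback models.

\section{Conclusion}
We derived the $\tilde O(N^{2/3})$ regret bound for UCB-PVI from one estimation bound and one telescoping sum. The hard feedback theorem holds as stated, while the soft feedback theorem needs two further conditions. We leave open the best constant $A$ in the budget condition, the minimax regret for fixed $B\ge1$, and the regret against the best policy that uses the entire history of soft feedback.

\appendix
\section{Theorems and Proofs}
\subsection{The regret bound}\label{app:main}
We use two published inequalities. If $F_m$ is the empirical distribution function of $m$ independent samples from $F$, then $\mathbf P(\|F_m-F\|_\infty>\sigma)\le2e^{-2m\sigma^2}$ \citep[DKW, in the form of][]{massart}. The average of $m$ independent $[0,1]$-valued variables differs from its mean by more than $\sigma$ with probability at most $2e^{-2m\sigma^2}$ \citep{hoeffding}.

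\subsubsection{Proof of Theorem \ref{thm:explore}}\label{app:explore}
\begin{proof}
Under hard feedback, a pass divides the width $u-\ell$ by $\phi$ and makes one crossing. So every user finishes within $B$ passes.

Under soft feedback, the two initial actions and $k=\lfloor(B-1)/\phi\rfloor\ge B/\phi-1$ passes make at most $B$ crossings, so the user stays throughout. The second action of a pass draws a signal with probability at least $p$, and either signal removes at least a fraction $1/\phi$ of the interval. The expected width after $k$ passes is thus at most $(1-p/\phi)^k$. By Markov's inequality, the probability that some user needs more passes is at most $me^{-pk/\phi}/\beta\le\alpha/4$.

Let $F_m$ be the empirical distribution function of the $m$ thresholds. Each of $\|F_m-F\|_\infty$, $|\hat p_1-p_1|$ and $|\hat p_2-p_2|$ exceeds $\sigma$ with probability at most $\alpha/4$. Suppose that none of these four failures occurs. Then $K=m$ and each final $\ell$ lies in $[\theta_n-\beta,\theta_n]$. Hence $F_m(x)\le\hat F(x)\le F_m(x+\beta)$, which gives $\|\hat F-F\|_\infty\le z:=\sigma+\beta L_h$.

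In a state that is not narrow, write $a/d$ for the fraction defining $q$, and $\hat a/\hat d$ for the first fraction in \eqref{eq:qhat}. We have $|\hat a-a|\le2z$, and also $|\hat d-d|\le2z$ because $d\ge L_c(u-\ell)$. Therefore
\[
\left|\frac{\hat a}{\hat d}-q\right|=\frac{|(\hat a-a)-q(\hat d-d)|}{\hat d}\le\frac{4z}{L_c\delta}.
\]
Adding the bonus gives $|\hat q-q|\le\Delta$. Finally, $\sigma,\eta_m\le\Delta$ because $L_c\delta\le1$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:exploit}}\label{app:exploit}
\begin{proof}
Let $S,C,Q$ denote \eqref{eq:backup} with $V=\hat V$ and the true parameters. All values lie in $[0,H]$, so changing $q$ to $\hat q$ moves $Q$ by at most $\Delta H$, and so does changing $(p_1,p_2)$ to $(\hat p_1,\hat p_2)$. By \eqref{eq:vhat},
\begin{align}
Q(s,y)&\le\hat V(s)+2\Delta H&&\text{for every permitted }y,\label{eq:up}\\
Q(s,y)&\ge\hat V(s)-3\Delta H&&\text{for the action }y\text{ that is played}.\label{eq:down}
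\end{align}
Let $D=\sup_s(V^*_\delta(s)-\hat V(s))$. By \eqref{eq:up}, $V^*_\delta(s)\le Q(s,y_\delta(s))+\gamma D\le\hat V(s)+2\Delta H+\gamma D$. Hence $D\le2\Delta H^2$, and it remains to compare the user's reward with $\hat V(s_0)$.

Let $s_t$ be the platform's state and $X_t$ the reward in round $t$. Let $\E_t$ denote expectation given the platform's history up to and including its action in round $t$.

\medskip\noindent\emph{Hard feedback.}
The user follows the MDP, so \eqref{eq:down} gives
\[
\E_t[X_t+\gamma\hat V(s_{t+1})]\ge\hat V(s_t)-3\Delta H.
\]
This holds trivially after she leaves. Multiplying by $\gamma^t$ and summing gives $\E\sum_t\gamma^tX_t\ge\hat V(s_0)-3\Delta H^2$, as required.

\medskip\noindent\emph{Soft feedback.}
We prove nearly the same inequality for $t\le B$. In these rounds the user is certainly present, and $s_t=(\ell,u,b)$ has $b\ge B-t$. Let $y$ be the action played, and put $q=q(s_t,y)$ and $v=\hat V(s_t)$. Let $C'$ be $C$ with $b$ in place of $b-1$, and let $q'$ be the probability of $\theta\ge y$ given the history. We need three facts.

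First, $q'\ge q$. Indeed, the posterior of $\theta$ is $F$ restricted to $[\ell,u)$ and reweighted by one factor for each past silent round. That factor equals $1-p_2$ below the action of that round, and $1-p_1$ from the action on. Since $p_1\le p_2$, the total weight is non-decreasing in $\theta$, so it can only raise the probability of $\theta\ge y$.

Second, $S\ge v$ or $S\ge C'$. To see this, put $w=Hr(y)$. Then $\hat V(y,u,b)\ge w\ge\hat V(\ell,y,b)$, because from the first state one can earn $r(y)$ forever, and from the second no action earns more. If $v\le w$, then
\[
S\ge(1-\gamma)w+\gamma p_1w+\gamma(1-p_1)v\ge v.
\]
If $v>w$, then $S-C'\ge\gamma(p_2-p_1)(v-w)\ge0$.

Third, $D_j:=\|\hat V(\cdot,\cdot,j)-\hat V(\cdot,\cdot,j-1)\|_\infty\le H\gamma^j$. Indeed, $D_0\le H$, and for $j\ge1$ equation \eqref{eq:vhat} gives $D_j\le\gamma\max\{D_j,D_{j-1}\}$, so that $D_j\le\gamma D_{j-1}$.

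The budget in $s_{t+1}$ is $b$ or $b-1$. Hence
\begin{align*}
\E_t[X_t+\gamma\hat V(s_{t+1})]
&\ge q'S+(1-q')C'-H\gamma^{b+1}&&\text{(third fact)}\\
&\ge\min\{v,\ qS+(1-q)C'\}-H\gamma^{b+1}&&\text{(first and second facts)}\\
&\ge\hat V(s_t)-3\Delta H-2H\gamma^{b+1}&&\text{(third fact and \eqref{eq:down})}.
\end{align*}
For the middle line, note that $q'S+(1-q')C'$ lies between $qS+(1-q)C'$ and $S$. Now multiply by $\gamma^t$, use $t+b\ge B$, and sum over $0\le t\le B$:
\[
\E\sum_{t=0}^B\gamma^tX_t\ge\hat V(s_0)-H\gamma^{B+1}-3\Delta H^2-2(B+1)H\gamma^{B+1}.
\]
Later rewards are non-negative, so the theorem follows.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}\label{app:sum}
\begin{proof}
Apply Theorem~\ref{thm:explore} with $\alpha=1/N$. Its budget condition holds in case (ii) because $\log(4m/(\alpha\beta))=O(\log N)$, and it gives $\Delta=O(\sqrt{\log N/m})$. Each exploration user costs at most $H$. By Theorem~\ref{thm:exploit}, with probability at least $1-1/N$ the regret given the exploration data is at most
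\[
mH+5N\Delta H^2=O\big(m+N\sqrt{\log N/m}\big),
\]
plus $N(2B+3)H\gamma^{B+1}$ in case (ii). This last term is $O(N\gamma^{B/2})=O(1)$ once $B\ge2H\log N$. The failure event adds at most $H$ to the expectation. Substituting either value of $m$ completes the proof.
\end{proof}

\subsection{Limits of the original statements}
\subsubsection{Proof of Theorem \ref{thm:false}}\label{app:false}
\begin{proof}[Proof of (a)]
No algorithm earns more than $H\,\E r(\theta)=2H/3$ per user. We show that the benchmark is larger.

In the MDP with unlimited budget, play the midpoint until the interval has been halved $k$ times, and then play $\ell$ forever. Each halving keeps the upper half with probability $a=p_1/(p_1+p_2)>1/2$. So the final $\ell$ has mean $a(1-2^{-k})$, and we can fix $k$ such that $\E r(\ell)=2/3+3c$ with $c>0$. The number $\tau$ of rounds spent halving is almost surely finite, and the law of $(\tau,\ell)$ does not depend on $\gamma$ or $B$. By monotone convergence, for $\gamma$ near $1$ and all large $B$,
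\[
V^*(s_0)\ge H\,\E[\gamma^\tau\mathbf 1(\tau\le B)\,r(\ell)]\ge H(2/3+2c).
\]
In a narrow state, $V^*-V^*_\delta\le H(r(u)-r(\ell))\le H\delta$. In any other state, this difference is $\gamma$ times an average of its values at the next states. So it is at most $H\delta$ everywhere. Taking $\delta=c$ gives $R_\delta(N)\ge cHN$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\gamma\in(0,1)$, $p_1=p_2=p=10^{-3}/H$ and $\delta=1/(2H)$.

\medskip\noindent\emph{The $\delta$-policy is optimal.}
On narrow states with $b\ge0$, let $G=Hr(\ell)$. Then
\[
S_G\le G+\tfrac23H(y-\ell),\qquad C_G\le\gamma G\le G-\tfrac13,\qquad 1-q\ge2H(y-\ell).
\]
Hence $Q_G\le G$, with equality at $y=\ell$. Narrow states lead only to narrow states, so $V^*=G$ there. It follows that $V^*_\delta=V^*$ everywhere.

\medskip\noindent\emph{The benchmark.}
Let $U(\ell,u)$ be the optimal value with unlimited budget, and let $g(y)=U-Q_U(y)\ge0$ be the gap of an action. We also allow $y<\ell$, with $q=1$, and $y>u$, with $q=0$. These actions leave the interval unchanged and are no better than $\ell$. By \eqref{eq:backup}, $Q_U(y)$ equals $q(y)r(y)+\gamma(1-p)U$ plus a term in $[0,pH]$. So in any state and for any $y'$,
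\begin{equation}\label{eq:gap}
g(y)\ge q(y')r(y')-q(y)r(y)-10^{-3}.
\end{equation}
Taking $y'=\ell$ shows that an action with gap below $10^{-2}$ crosses with probability at most $3/4$. Under such actions, the number $\tau$ of rounds needed for $B+1$ crossings dominates a sum of $B+1$ independent geometric variables with parameter $3/4$. Thus $\E\gamma^\tau\le\rho^{B+1}$, where $\rho=3\gamma/(4-\gamma)$. Following actions with arbitrarily small gaps until the budget runs out gives
\begin{equation}\label{eq:bench}
V^*_\delta(s_0)=V^*(s_0)\ge U(0,1)-H\rho^{B+1}.
\end{equation}

\medskip\noindent\emph{Any algorithm.}
Fix one user, and condition on the randomness of the platform and of all other users. While she is present, her action is a function of her past feedback. Extend this function arbitrarily to all feedback sequences, and run it on a copy of her who never leaves. Since $p_1=p_2$, the copy's posterior is always uniform on $[\ell,u]$. By telescoping, the expected reward from the actual user is
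\[
U(0,1)-\E\sum_t\gamma^t(g_t+Z_t).
\]
Here $g_t$ is the gap in round $t$, and $Z_t$ is the copy's reward in that round if the actual user has left, and zero otherwise.

Call an action \emph{good} if its gap is below $1/1500$. On the interval $[0,1]$ we have $qr=\frac38-\frac23(y-\frac14)^2$, so by \eqref{eq:gap} good actions lie in $(0.2,0.3)$. On $[0,u]$ with $u<0.3$ we have $qr\le(1-y)/3$, with equality at $y=0$, so good actions are below $0.1$.

Consider the event that $\theta\in(0.1,0.2)$, rounds $0,\dots,B$ are silent, and round $B+1$ is not. It has probability $p(1-p)^{B+1}/10$. Suppose that it occurs and that all actions up to round $B+2$ are good. Then rounds $0,\dots,B+1$ are crossings, the actual user leaves, and the interval becomes $[0,u]$ with $u<0.3$. The next action is below $\theta$, so $Z_{B+2}\ge1/3$. Hence, whether or not the actions are good, $\sum_t\gamma^t(g_t+Z_t)\ge\gamma^{B+2}/1500$ on this event. With $\kappa=\gamma(1-p)$, inequality \eqref{eq:bench} now gives
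\[
\frac{R_\delta(N)}{N}\ge\frac{\gamma p}{15000}\,\kappa^{B+1}-H\rho^{B+1}.
\]
We have $\rho<\kappa$, because $p<(1-\gamma)/(4-\gamma)$. It remains to choose $\gamma$ so close to $1$ that $A\log(1/\kappa)<0.1$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:rules}}\label{app:rules}
\begin{proof}
Let $W^\pi(\ell,u)$ be the expected reward of an interval rule $\pi$ from a user who never leaves, and whose threshold has law $F$ restricted to $[\ell,u)$. The reward from an actual user is within $H\gamma^{B+1}$ of $W^\pi(0,1)$. The rule repeats $y=\pi(\ell,u)$ until a signal arrives. The waiting time is geometric, and depends on $\theta$ only through $\mathbf 1(y\le\theta)$. With $\gamma_i=\gamma p_i/(1-\gamma+\gamma p_i)\le\gamma$, it follows that
\[
W^\pi(\ell,u)=q\big[(1-\gamma_1)Hr(y)+\gamma_1W^\pi(y,u)\big]+(1-q)\gamma_2W^\pi(\ell,y).
\]
Let $\hat W^\pi$ solve this equation with $\Delta$-accurate estimates. Since $|d\gamma_i/dp_i|\le H$, substituting the estimates moves the right side by at most $2\Delta H^2$. By contraction, $\|\hat W^\pi-W^\pi\|_\infty\le2\Delta H^3$ for every $\pi$.

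The algorithm explores as before, and then uses a rule that maximizes $\hat W^\pi(0,1)$ to within $\eta_K$. It loses at most $5\Delta H^3+2H\gamma^{B+1}$ per exploitation user. We conclude as in Appendix~\ref{app:sum}.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:sqrt}}\label{app:sqrt}
\begin{proof}
Let $\mu(y)=r(y)(1-F(y))$. When $B=0$, a user who is present has given only positive signals. So the $\delta$-policy plays a fixed sequence of actions, and $V^*_\delta(s_0)\le H\max\mu$. Restricting to the grid $\{0,1/N,\dots,1\}$ lowers $\max\mu$ by at most $L_r/N$.

Serve the users one at a time, starting with every grid point \emph{live}. Offer user $n$ the smallest live point $x_n$ for $\lceil H\log N\rceil$ rounds, and then climb the grid until she leaves. This earns at least $H\mu(x_n)-H/N$ in expectation, and reveals $r(y)\mathbf 1(y\le\theta_n)$ for every live $y$. Then delete the points whose average over the first $n$ users is more than $2w_n$ below the best live average, where $w_n=\sqrt{2\log N/n}$.

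By Hoeffding's inequality, with probability at least $1-4/N^2$, all averages after $n$ users are within $w_n$ of $\mu$, for all $n\le N$. In that case the best grid point stays live, and $\mu(x_{n+1})$ is within $4w_n$ of its value. Summing over $n$ gives the bound.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Ben-Porat et~al.(2022)]{bp}
Ben-Porat, O., Cohen, L., Leqi, L., Lipton, Z.~C., \& Mansour, Y. (2022). Modeling attrition in recommender systems with departing bandits. arXiv:2203.13423.

\bibitem[Cao and Sun(2019)]{cs}
Cao, J., \& Sun, W. (2019). Dynamic learning of sequential choice bandit problem under marketing fatigue. arXiv:1903.08193.

\bibitem[Cesa-Bianchi et~al.(2015)]{cgm}
Cesa-Bianchi, N., Gentile, C., \& Mansour, Y. (2015). Regret minimization for reserve prices in second-price auctions. \emph{IEEE Transactions on Information Theory}, 61(1), 549--564.

\bibitem[Hoeffding(1963)]{hoeffding}
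Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301), 13--30.

\bibitem[Kearns and Singh(2002)]{ks}
Kearns, M., \& Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 49, 209--232.

\bibitem[Massart(1990)]{massart}
Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18(3), 1269--1283.

\bibitem[Milgrom(1981)]{milgrom}
Milgrom, P.~R. (1981). Good news and bad news: Representation theorems and applications. \emph{Bell Journal of Economics}, 12(2), 380--391.

\bibitem[Rangi et~al.(2021)]{rft}
Rangi, A., Franceschetti, M., \& Tran-Thanh, L. (2021). Sequential choice bandits with feedback for personalizing users' experience. arXiv:2101.01572.

\bibitem[Schmit and Johari(2018)]{sj}
Schmit, S., \& Johari, R. (2018). Learning with abandonment. In \emph{International Conference on Machine Learning}. arXiv:1802.08718.

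\bibitem[Singh and Yee(1994)]{sy}
Singh, S.~P., \& Yee, R.~C. (1994). An upper bound on the loss from approximate optimal-value functions. \emph{Machine Learning}, 16, 227--233.

\bibitem[Williams and Baird(1994)]{wb}
Williams, R.~J., \& Baird, L.~C. (1994). Tight performance bounds on greedy policies based on imperfect value functions. In \emph{Proceedings of the Tenth Yale Workshop on Adaptive and Learning Systems}.
\end{thebibliography}

\end{document}
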